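\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\title{Length versus Width of the Curve of Step-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two questions are considered for the curve $\HH$ formed by the
step-functions $\chi_{[0,t]}$ in $L^2([0,1])$:

\noindent 1. How many balls of a given radius are needed to cover it?
2. How close can it stay to an $n$-dimensional subspace?

The main theorem of Ettinger, Sarig and Yomdin answers the second
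question: the Kolmogorov $n$-width of $\HH$ lies between
$\frac1{4\sqrt n}$ and $\frac2{\pi\sqrt{n-1}}$. We deduce this theorem,
with a smaller upper bound, from the easy answer to the first question.
The link is that an orthogonal projection of $\HH$ of rank $n$ has length
at most $\sqrt n$. Widths of orthonormal systems, Fourier series and
eigenvalues are not needed. The same argument gives Temlyakov's
$(N,m)$-width of $\HH$ within a factor of two.
\end{abstract}

\maketitle

\section{Introduction}

Let $H_t=\chi_{[0,t]}$, and let
$\HH=\{H_t,\ 0\le t\le 1\}\subset L^2([0,1])$. This is the simplest
family of signals with a moving singularity, and its size can be measured
by asking either of two questions:

1. How well can $\HH$ be approximated by $n$ points?

2. How well can $\HH$ be approximated by an $n$-dimensional subspace?

\medskip

The first concerns the $\e$-entropy, the second the Kolmogorov width
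$W_n(\HH)$. Ettinger, Sarig and Yomdin \cite{ESY} treat them by separate
methods. Their main theorem \cite[Theorem 2.10]{ESY}, on which their
limitations on linear compression and acquisition rest, is the estimate
\begin{equation}\label{eq:ESY}
\frac1{4\sqrt n}\le W_n(\HH)\le\frac2{\pi\sqrt{n-1}},
\end{equation}
together with the resulting counts of dimensions and of bits.

In \cite{ESY} the upper bound comes from Fourier series. For the lower
bound the authors estimate the width of an orthonormal system by a trace
computation, apply this to $2n$ orthogonal chords of $\HH$, and pass from
the chords back to the curve. This is the simplest earlier route known to
us. It reappears in model reduction: see Ohlberger and Rave
\cite[Section 5.1]{OR},\footnote{The constant $\frac12$ printed there
results from counting the chords as members of the family. The passage
from the chords to the curve turns it into $\frac14$.}
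who quote the width of an orthonormal system from \cite{Pin}, and Greif
and Urban \cite{GU}, who prove it. Another route is Ismagilov's spectral
method \cite{Ism}, which bounds $W_n(\HH)^2$ from below by a tail sum of
the eigenvalues of the kernel $\min(s,t)$. See also \cite{Usk,IU}, where
the curve is studied under the name of the Wiener spiral.

\medskip

What we show can be summarized in three points.

\medskip

1. The ``shadow'' of $\HH$ on any $n$-dimensional subspace \emph{has
length at most $\sqrt n$}, although $\HH$ itself has infinite length.

\medskip

2. Hence such a subspace does little better than $2n$ of its own points,
and \emph{both bounds in \eqref{eq:ESY} follow from counting balls}. The
upper bound improves to $\frac1{2\sqrt n}$. The whole proof is in
Sections 2.1 and 2.2, and it quotes no result on widths.

\medskip

3. The same count handles the non-linear $(N,m)$-width (Section 2.3). The
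length also limits the accuracy of linear filters of infinite rank
(Section 4). Neither addition is needed for the main theorem.

\section{The family of step-functions in $L^2([0,1])$}

The scalars may be real or complex. Distances on the curve $\HH$ are
given by
\begin{equation}\label{eq:dist}
\|H_t-H_s\|^2=|t-s|.
\end{equation}

\subsection{$\e$-Entropy of $\HH$}

The $\e$-entropy of a set is the logarithm of the least number of closed
$\e$-balls that cover it. For $\HH$ the order of this number is found in
\cite[Proposition 2.7]{ESY}. We need its exact value.

\begin{proposition}\label{pr:balls}
The curve $\HH$ can be covered by $k$ closed balls of radius $r$ if and
only if $4kr^2\ge1$.
\end{proposition}

\begin{proof}
By \eqref{eq:dist}, the parameters $t$ served by one ball lie in an
interval of length $(2r)^2$. So $4kr^2\ge 1$ is necessary. Conversely,
for $a\le t\le b$ the function $H_t-\frac12(H_a+H_b)$ equals
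$\pm\frac12$ on $(a,b]$ and $0$ elsewhere, so its norm is
$\frac12\sqrt{b-a}$. Apply this to the partition of $[0,1]$ into $k$
equal intervals.
\end{proof}

\subsection{Kolmogorov's $n$-width of $\HH$}

\begin{definition}
The $n$-width of $\HH$ is
\[
W_n(\HH)=\inf_{\dim L\le n}\ \sup_{0\le t\le1}\dist(H_t,L),
\]
where $L$ runs over linear subspaces of $L^2([0,1])$. As in \cite{ESY},
$N(\e,\HH)$ is the least $n$ with $W_n(\HH)\le\e$, and
$H_l(\e,\HH)=N(\e,\HH)\log\frac1\e$ is the linear $\e$-entropy.
\end{definition}

Since $\pi<4$, the next statement contains \cite[Theorem 2.10]{ESY}.

\begin{theorem}\label{th:main}
For every $n\ge1$,
\begin{equation}\label{eq:main}
\frac1{4\sqrt n}\le W_n(\HH)\le\frac1{2\sqrt n}.
\end{equation}
Consequently $N(\e,\HH)\asymp\e^{-2}$ and
$H_l(\e,\HH)\asymp\e^{-2}\log\frac1\e$ as $\e\to0$.
\end{theorem}

We use one fact besides Proposition \ref{pr:balls}.

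\begin{lemma}\label{le:length}
If $P$ is the orthogonal projection onto a subspace $L$ of dimension at
most $n$, then the curve $t\mapsto PH_t$ has length at most $\sqrt n$.
\end{lemma}

\begin{proof}
In an orthonormal basis $(e_i)$ of $L$ the coordinates of $PH_t$ are
$\int_0^t\overline{e_i(x)}\,dx$. So the curve is absolutely continuous,
and its length is
\[
\int_0^1\Bigl(\sum_i|e_i(t)|^2\Bigr)^{1/2}dt
\le\Bigl(\int_0^1\sum_i|e_i(t)|^2\,dt\Bigr)^{1/2}\le\sqrt n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{pr:balls}, $n$ balls of radius $\frac1{2\sqrt n}$
cover $\HH$. The span of their centers gives the upper bound.

For the lower bound take $L$ and $P$ as in the lemma, and put
$\delta=\sup_t\|H_t-PH_t\|$. Cut the curve $PH_t$ into $2n$ arcs of equal
length. Each $PH_t$ is within $\frac{\sqrt n}{4n}$ of the midpoint
$p\in L$ of its arc, so
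\[
\|H_t-p\|^2=\|H_t-PH_t\|^2+\|PH_t-p\|^2\le\delta^2+\frac1{16n}.
\]
Thus $2n$ balls of squared radius $\delta^2+\frac1{16n}$ cover $\HH$.
Proposition \ref{pr:balls} gives $8n\delta^2+\frac12\ge1$, that is,
$\delta\ge\frac1{4\sqrt n}$.

Finally, \eqref{eq:main} gives
$\frac1{16\e^2}\le N(\e,\HH)\le\lceil\frac1{4\e^2}\rceil$ for $0<\e<1$,
and with it the last two assertions.
\end{proof}

\subsection{Temlyakov's non-linear width}

Suppose now that each function may choose among several subspaces.

\begin{definition}[\cite{Tem}]
The $(N,m)$-width of $\HH$ is
\[
W_{(N,m)}(\HH)=\inf_{L_1,\dots,L_N}\ \sup_{0\le t\le 1}\
\min_{1\le j\le N}\dist(H_t,L_j),
\]
where the $L_j$ are linear subspaces of dimension at most $m$.
\end{definition}

Its order is found in \cite[Proposition 2.16]{ESY}, with the help of open
covers and a second lemma on orthogonal systems. Here it suffices to
repeat the preceding proof on a subset of $[0,1]$.

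\begin{proposition}
For all $N,m\ge1$,
\[
\frac1{4\sqrt{Nm}}\le W_{(N,m)}(\HH)\le\frac1{2\sqrt{Nm}}.
\]
\end{proposition}

\begin{proof}
Cover $\HH$ by $Nm$ balls of radius $\frac1{2\sqrt{Nm}}$ and divide their
centers into $N$ groups of $m$. The spans of the groups give the upper
bound.

Conversely, let $L_1,\dots,L_N$ give the error $\delta$. The closed sets
$\{t:\dist(H_t,L_j)\le\delta\}$ cover $[0,1]$, so one of them, $T$, has
measure $\mu\ge\frac1N$. Restrict all functions to $T$. This increases no
distance, and turns the corresponding $L_j$ into a subspace
$L\subset L^2(T)$ of dimension at most $m$.

In $L^2(T)$ we have $\|H_t-H_s\|^2=\meas(T\cap[s,t])$ for $s\le t$. Hence
the parameters $t\in T$ served by a closed ball of radius $r$ form a
compact set of measure at most $4r^2$: compare the least and the greatest
of them. In the proof of Lemma \ref{le:length} the integrals now run over
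$T$ only, so the shadow on $L$ has length at most $\sqrt{m\mu}$. Cutting
it into $2m$ equal arcs, we cover $\{H_t,\ t\in T\}$ by $2m$ balls of
squared radius $\delta^2+\frac\mu{16m}$. Therefore
$8m\delta^2+\frac\mu2\ge\mu$, and
$\delta^2\ge\frac{\mu}{16m}\ge\frac1{16Nm}$.
\end{proof}

\section{Length versus orthogonality: some conclusions}

The proofs in \cite{ESY,OR,GU} reduce the lower bound to a second width
problem, that of an orthonormal system, which then has to be solved or
quoted. In Section 2 there is no second width problem. Once the length of
the shadow is known, what is left is to cover an interval by shorter
intervals. The same covering replaces the Fourier computation, so the
entropy, the two bounds on the width and the two bounds on the non-linear
width all come from one count.

Some of the ingredients are old. Approximation by piecewise-constant
functions on a uniform grid is standard, and the number $2n$ is the one
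chosen in \cite{ESY}. The identity $\int\sum_i|e_i|^2=\dim L$ is the form
taken here by the trace of a projection. It is the usual way for the
dimension to enter a lower bound in Hilbert space; see, for instance,
\cite[formula (11)]{Mal}. What we have not seen elsewhere is its use as a
bound on the length of the shadow, and the resulting deduction of the
width from the entropy.

Our lower constant is that of \cite{ESY}. The spectral method gives more,
namely $W_n(\HH)^2\ge\pi^{-2}\sum_{k>n}(k-\frac12)^{-2}$, and so the
asymptotic constant $\frac1\pi$. It requires in return the eigenvalues of
$\min(s,t)$ and their extremal property.

\section{Linear acquisition}

Theorem \ref{th:main} gives at once the limitation stated in
\cite[Theorem 4.1]{ESY}.

\begin{corollary}
Let $m_1,\dots,m_n$ be arbitrary real functions on $\HH$, and let
$R:\mathbb R^n\to L^2([0,1])$ be linear. Then
$\|f-R(m_1(f),\dots,m_n(f))\|\ge\frac1{4\sqrt n}$ for some $f\in\HH$.
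\end{corollary}

\begin{proof}
Take a point $f$ of the compact set $\HH$ farthest from the image of $R$.
\end{proof}

If the measurements are linear too, the square root of their number can
be replaced by the Hilbert--Schmidt norm of the whole process. The reason
is that a continuous approximation must carry the values of the signal
from $0$ to $1$ through intermediate levels. A slow passage costs error,
and a fast one costs length. We express this by the device of Modica and
Mortola \cite{MM} from the theory of phase transitions.

\begin{theorem}\label{th:filter}
Let $Af(x)=\int_0^1K(x,y)f(y)\,dy$, where $\iint|K|^2\le\sigma^2$ and
$\sigma\ge\frac12$. Then $\sup_t\|H_t-AH_t\|\ge\frac1{4\sigma}$.
\end{theorem}

\begin{proof}
Passing to the real part of $K$ increases neither its norm nor the error,
so let $K$ be real. Denote the supremum by $\delta$. We may assume
$\delta\le\sigma$, since $\sigma\ge\frac1{4\sigma}$. The curve
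$v_t=AH_t$ starts at $0$ and has velocity $\dot v_t=K(\cdot,t)$. Its arc
length $s(t)=\int_0^t\|\dot v_u\|\,du$ satisfies
$\|v_t\|\le s(t)\le\sigma$.

Put $\rho(y)=\min(|y|,|1-y|)$ and $\psi(y)=\int_0^y\rho(u)\,du$. From
$\psi(1)=\frac14$ and $\rho(y)\le|1-y|$ we get
$\psi(y)\ge\frac14-\frac12(1-y)^2$. The functions $H_t$ and $0$ take no
values other than $0$ and $1$, so
\[
\|\rho(v_t)\|\le\min\bigl(\|v_t-H_t\|,\|v_t\|\bigr)\le\min(\delta,s(t)).
\]
For almost every $x$ the function $t\mapsto v_t(x)$ is absolutely
continuous. Since $\|1-v_1\|\le\delta$, the chain rule, Fubini's theorem
and the Cauchy--Schwarz inequality give
\begin{align*}
\frac14-\frac{\delta^2}2&\le\int_0^1\psi(v_1(x))\,dx
=\int_0^1\langle\rho(v_t),\dot v_t\rangle\,dt\\
&\le\int_0^\sigma\min(\delta,s)\,ds=\delta\sigma-\frac{\delta^2}2.
\qedhere
\end{align*}
\end{proof}

An orthogonal projection of rank $n$ has the kernel
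$\sum_ie_i(x)\overline{e_i(y)}$, whose norm is $\sqrt n$. So Theorem
\ref{th:filter} proves the lower bound in \eqref{eq:main} a second time,
with no subdivision and no parameter to choose.

\end{document}
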